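# TWO-SIDED ESTIMATES FOR THE NUMBER OF CORRECTIONS OF RECURRENT ALGORITHMS WITH SUBQUADRATIC MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakubovich's recurrent algorithm for an infinite system of linear inequalities with relative margin $N^{-1/2}$ makes at most $N$ corrections. We make this estimate two-sided in $\mathbb R^n$ for all algorithms, deterministic or randomized, with at most $n^{2-\delta}$ bits of memory, where $\delta>0$ is fixed and $n$ is large. As in his setting, an inequality may depend on the preceding approximations. The optimal expected number of corrections has order $N$ when $N$ is polynomial in $n$, and equals $N^{1-o(1)}$ when $\log N=n^{o(1)}$. The upper estimate needs only $\frac n2\log_2N+4n$ bits, which is asymptotically the least possible.

**1°.** Let the inequalities
$$(x,a_j)>0\qquad(j=1,2,\dots)\tag{1}$$
in an unknown $x\in\mathbb R^n$, $n\ge2$, be shown one at a time. We say that (1) is *of class* $N$ if, for all $j$,
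$$|a_j|\le\alpha,\qquad (x_*,a_j)\ge\varepsilon_*>0,\qquad |x_*|^2\alpha^2\varepsilon_*^{-2}\le N .$$
Here $x_*,\alpha,\varepsilon_*$ are fixed beforehand. As in [1], the vector $a_j$ may be a function of the approximations $x_1,\dots,x_j$.

A *recurrent algorithm with memory* $S$ is a pair of relations
$$x_j=X_j(q_j,\omega),\qquad q_{j+1}=f_j(q_j,a_j,\omega).\tag{2}$$
The state $q_j$ takes at most $2^S$ values, $q_1$ is fixed, and $\omega$ is an arbitrary random element. All maps are assumed Borel and are otherwise unrestricted. In particular, $a_j$ is read exactly, and neither $j$ nor $\omega$ counts as memory.

The *number of corrections* $r$ is the number of $j$ with $(x_j,a_j)\le0$. Let $r(n,N,S)$ be the infimum, over the algorithms (2), of the supremum of $\mathbb E\,r$ over the systems of class $N$. Logarithms are to base 2.

Theorem 1 of Yakubovich [1], which extends [2], gives algorithms that keep a single vector and have $r\le N$. For $n\ge N$ it is classical that this order cannot be lowered. For $N\gg n$ it can: cutting-plane methods make $O(n\log(nN))$ corrections, but keep $n^2$ bits, up to logarithmic factors [3, 4]. Woodworth and Srebro [4] asked what is possible with less memory.

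The first lower estimates [5–7] give fewer than $n^2$ steps, however large $N$ is. The strongest result known to us is due to Blanchard [8] and concerns finding a point of a convex set with a separation oracle. In our notation, for $\log N=n^{o(1)}$ and $S=n^{1+\sigma}$, his lower estimates are
$$n^{-0.01\sigma}N^{\frac{1-\sigma}{1+1.01\sigma}-o(1)}\qquad\text{and}\qquad n^{-2\sigma}N^{1-4\sigma-o(1)}$$
for deterministic and randomized algorithms respectively. The exponent of $N$ vanishes at $\sigma=1$ in the first case, and already at $\sigma=1/4$ in the second.

Our main result, Theorem 3, shows that in this range of $N$ the exponent in $r(n,N,n^{1+\sigma})$ equals 1 for every fixed $0<\sigma<1$. For $N$ polynomial in $n$, the upper and lower estimates differ only by a constant factor. Thus the estimate of [1] becomes two-sided, and a memory of $n^{0.99}$ vectors is then no better in order than a memory of one. Theorem 1 attains the upper estimate with asymptotically minimal memory. Nonhomogeneous inequalities and strips are treated in 6°.

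The idea that limited memory cannot hold many independent vectors almost orthogonal to a random subspace is from [5]. The hierarchy of subspaces with growing tolerances, each tested by a small probing subspace, is from [8], and the top level is a variant of the resisting oracle of [3]. The new point is the choice of probes. They are selected from random batches so as to lower a potential of the type used in [9]. Each probe then has a short description, and each new direction costs only a constant number of probes.

**2°.** Let $\Pi_U$ denote the orthogonal projector onto a subspace $U$. Put $\Delta(U,E)=\det(\Pi_U\Pi_E|_U)$. This is the square of the factor by which $\Pi_E$ contracts volumes in $U$.

**Lemma 1.** *Let $k\le d$ be a multiple of 16. Let $B,U\subset\mathbb R^d$ be fixed subspaces with $\dim B\le k/2$ and $\dim U=J\le k/8$. If $E$ is uniformly distributed among the $k$-dimensional subspaces containing $B$, then for every $\eta>0$*
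$$\Pr\{\Delta(U,E)\le(\eta k/d)^J\}\le(4\eta)^{Jk/16}.$$

**Proof.** The subspace $E'=E\ominus B$ is uniformly distributed in $B^\perp$ and has dimension $k'\ge k/2$. Write $\Pi_{B^\perp}|_U=OR$, where $O:U\to B^\perp$ is an isometry and $0\le R\le I$. Put $Z=O^*\Pi_{E'}O$. Since $\Pi_E=I-\Pi_{B^\perp}+\Pi_{E'}$,
$$\Delta(U,E)=\det[I-R(I-Z)R]=\det[I-(I-Z)^{1/2}R^2(I-Z)^{1/2}]\ge\det Z .$$

Let $\Gamma$ be a standard Gaussian matrix with $\dim B^\perp$ rows and $J$ columns, and let $\Gamma_1$ consist of its first $k'$ rows. The isometric factor in the polar decomposition of $\Gamma$ is uniformly distributed and independent of $\Gamma^*\Gamma$. Hence, for $t=k/16$,
$$\mathbb E\det(\Gamma_1^*\Gamma_1)^{-t}=\mathbb E(\det Z)^{-t}\cdot\mathbb E\det(\Gamma^*\Gamma)^{-t}.$$

By Gram–Schmidt orthogonalization, $\det(\Gamma_1^*\Gamma_1)$ is a product of $J$ independent variables $\chi^2_\nu$ with $\nu>3k/8$. For each of them,
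$$\mathbb E(\chi_\nu^2)^{-t}=\prod_{i=1}^t(\nu-2i)^{-1}\le(4/k)^t .$$
Also $\mathbb E\det(\Gamma^*\Gamma)\le d^J$, so $\mathbb E\det(\Gamma^*\Gamma)^{-t}\ge d^{-Jt}$ by Jensen's inequality. Thus $\mathbb E(\det Z)^{-t}\le(4d/k)^{Jt}$, and Markov's inequality completes the proof. ∎

**Lemma 2.** *Let $F\ge18$ and $\theta=F^{-1/2}$, and let $E$ be a Euclidean space of dimension $k\ge200JF$. For subspaces $W,B\subset E$ with $\dim W\le J$ and $\dim B\le k/2$, put*
$$Q=\theta^2I+\Pi_W\Pi_B|_W,\qquad V(W,B)=\theta^2\operatorname{tr}Q^{-1}.$$

*a) Adjoining one vector to $W$ increases $V$ by at most 1.*

*b) Suppose that $|\Pi_Bu|<\theta$ for some unit $u\in W$, and let $g$ be a standard Gaussian vector of $E$. With probability at least $\frac14\theta e^{-9k/F}$, adjoining $g$ to $B$ decreases $V$ by at least $1/96$.*

**Proof.** a) The old $Q$ is a compression of the new one. Their eigenvalues therefore interlace, and all of them are at least $\theta^2$.

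b) The normalized projection $b$ of $g$ onto $E\ominus B$ is uniform on the unit sphere of that space, whose dimension is $\nu\ge k/2$. The projection $u'$ of $u$ onto the same space has length at least $1/2$. Write
$$b=s\,u'/|u'|+\sqrt{1-s^2}\,b',$$
where $b'$ is a uniform unit vector of $E\ominus B$ orthogonal to $u'$ and independent of $s$.

The density of $s$ is at least $\frac12(1-s^2)^{(\nu-3)/2}$, and $1-s^2\ge e^{-2s^2}$ for $s^2\le1/2$. Hence $2\theta\le s\le3\theta$ with probability at least $\frac12\theta e^{-9k/F}$. Further, $\mathbb E|\Pi_Wb'|^2\le J/(\nu-1)\le\theta^2/2$, so $|\Pi_Wb'|\le\theta$ with probability at least $1/2$.

When both events occur, $w=\Pi_Wb$ satisfies $(w,u)\ge\theta$ and $|w|\le4\theta$. Since $(Qu,u)\le2\theta^2$,
$$\mu=(Q^{-1}w,w)\ge(w,u)^2/(Qu,u)\ge1/2.$$
Adjoining $g$ replaces $Q$ by $Q+ww^*$. This decreases $V$ by
$$\frac{\theta^2|Q^{-1}w|^2}{1+\mu}\ge\frac{\theta^2}{|w|^2}\cdot\frac{\mu^2}{1+\mu}\ge\frac1{16}\cdot\frac16 .\qquad∎$$

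**3°. Homogeneous linear inequalities: the upper estimate.** We combine the simplest algorithm of [1] with the standard device of unbiased rounding.

Fix $0<\kappa\le1$ and put $\tau=1+\kappa$, $\lambda=2\sqrt{\kappa/n}$. Let $\pi$ be the metric projection onto the ball $|x|\le\tau\sqrt N$. Let $[x]$ be obtained by rounding each coordinate of $x$ at random to one of the two adjacent multiples of $\lambda$, so that $\mathbb E[x]=x$. Fresh randomness is used at every step.

**Theorem 1.** *For every system of class $N$, the algorithm with $x_1=0$ and*
$$x_{j+1}=x_j\ \text{ if }(x_j,a_j)>0;\qquad x_{j+1}=\big[\pi(x_j+a_j/|a_j|)\big]\ \text{ if }(x_j,a_j)\le0$$
*is finitely convergent with probability one, and $\mathbb E\,r\le(1+\kappa)N$. Its memory is at most $\frac n2\log(N/\kappa)+4n$.*

**Proof.** Put $x^\circ=\tau\alpha x_*/\varepsilon_*$. Then $|x^\circ|\le\tau\sqrt N$ and $(x^\circ,a_j/|a_j|)\ge\tau$. At a correction, adding $a_j/|a_j|$ decreases $|x-x^\circ|^2$ by at least $2\tau-1$. The projection does not increase this quantity, and the rounding increases its conditional expectation by at most $n\lambda^2/4=\kappa$. The expected decrease is thus at least $\tau$, whence $\tau\,\mathbb E\,r\le\tau^2N$.

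The state is $x_j$ itself. The cubes of side $\lambda$ centred at its possible values have disjoint interiors and lie in a ball of radius $\tau\sqrt N+3\sqrt\kappa\le5\sqrt N$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so there are at most $(11\sqrt{N/\kappa})^n$ states. ∎

**Remark 1.** Take $\tau=2$ and round to the nearest multiple of $1/(10\sqrt{nN})$. Rounding then increases $|x-x^\circ|^2$ by less than 1. This gives a deterministic algorithm with $r\le2N$ and memory $n\log N+O(n)$.

**Remark 2.** The coefficient $1/2$ in Theorem 1 cannot be lowered. Let $x_*$ be a uniform random unit vector, and let $\phi=\arcsin N^{-1/2}$. Unless $x_j$ makes an angle less than $\phi$ with $x_*$, there is a unit $a_j$ with $(x_j,a_j)\le0$ and $(x_*,a_j)\ge N^{-1/2}$.

For a given $\omega$, at most $T2^S$ vectors can occur in the first $T$ steps. A spherical cap of angle $\phi$ has measure at most $\frac12\sin^{n-1}\phi$. Hence $r(n,N,S)\ge\frac12\lfloor2^{-S}N^{(n-1)/2}\rfloor$, and $r(n,N,S)\le2N$ requires $S\ge\frac{n-3}2\log N-3$.

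**4°. Homogeneous linear inequalities: the lower estimate.**

**Theorem 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $P,J,F$ be positive integers, and put $T=JF^P$ and $k=16\lfloor(n-1)/(64P)\rfloor$. Suppose that*
$$F\ge\max(P,18),\qquad k\ge\max(200JF,\ F\log T,\ J\log J),\qquad S\le Jk.\tag{3}$$
*Then for every algorithm (2) there is a system of class $J(C_0PF)^P$ on which, with probability at least $1/2$, each of the first $T$ steps is a correction.*

**Proof.** Put $d=n-1$, so that $d/(8P)\le k\le d/(4P)$. Put $\theta=F^{-1/2}$ and
$$\rho_P=\frac1{400\sqrt J},\qquad \rho_{p-1}=\frac\theta3\sqrt{\frac{\eta k}d}\;\rho_p\quad(p=1,\dots,P).\tag{4}$$
The absolute constant $\eta\in(0,1)$ will be chosen in part e).

Write $x=(z,\xi)\in\mathbb R^d\times\mathbb R$. To *show* the inequality $(y,c)+\gamma>0$ will mean to take $a_j=(c,\gamma)$.

*a) The random data.* For each *level* $p=1,\dots,P$, choose a uniformly distributed $k$-dimensional subspace $E_p\subset\mathbb R^d$. Given $E_p$, choose independent standard Gaussian vectors $g_{p,j,i,l}$ of $E_p$, where
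$$j\le T,\qquad i\le96J,\qquad l\le m=\lceil T^3e^{9k/F}\rceil .$$
We call $(p,j,i,l)$ the *label* of the vector. The $m$ vectors with given $p,j,i$ form a *batch* of level $p$ and step $j$. There are $96JPT\le96T^2$ batches.

Fix a subspace $H\subset\mathbb R^d$ of dimension $8J$, and a $\rho_P/3$-net of its unit sphere with at most $(2401\sqrt J)^{8J}$ points. For a unit vector $v\in H$, let $\tilde v$ be a nearest point of the net. Choose a centred Gaussian vector $h\in H$ with covariance $(20\rho_P)^2I$.

The data of the different levels, the vector $h$ and the element $\omega$ are mutually independent.

*b) The rule for showing inequalities.* The rule keeps lists of vectors $L_0,\dots,L_P$ with linear spans $U_0,\dots,U_P$, subspaces $B_p\subset E_p$ for $p=1,\dots,P$, and a unit vector $v\in H$. Initially the lists are empty and $B_p=0$. The rule uses two operations.

*Refreshing $B_p$.* Put $W=\Pi_{E_p}U_{p-1}$. As long as the condition
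$$|\Pi_{B_p}w|\ge\theta|w|\quad\text{for all }w\in W\tag{5}$$
fails, take the next unused batch of level $p$ and the current step. Adjoin to $B_p$ the first vector of this batch that decreases $V(W,B_p)$ by at least $1/96$. If there is no such vector, a *breakdown* occurs.

*Refreshing $v$.* Take, by a fixed Borel rule, a unit trial vector $e\in H$ orthogonal to $U_P$ and to all earlier trial vectors. If $|(h,e)|\ge5\rho_P$, put $v=e\operatorname{sign}(h,e)$. Otherwise make another trial. Since $L_P$ will never have more than $J$ entries, $7J$ trials are possible in all. If more are needed, a breakdown occurs.

The vector $v$ is refreshed once before the first step. Step $j$, with $x_j=(z_j,\xi_j)$, proceeds as follows.

1. If $|z_j|\ge3\xi_j$, show $3-(y,z_j/|z_j|)>0$ and go to item 4. (If $z_j=0$, use a fixed unit vector.) Otherwise put $y_j=z_j/\xi_j$, so that $|y_j|<3$.
2. For $p=0,1,\dots,P$ in turn, do the following.
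   - If $p\ge1$ and $|\Pi_{B_p}y_j|\ge\rho_{p-1}$, show $\rho_{p-1}-(y,b)>0$ with $b=\Pi_{B_p}y_j/|\Pi_{B_p}y_j|$, and go to item 4.
   - Otherwise $y_j$ *passes level* $p$. If also $\operatorname{dist}(y_j,U_p)>\rho_p$, append $y_j$ to $L_p$ and then refresh $B_{p+1}$ (or $v$, if $p=P$).
3. If all levels are passed, show $(y,\tilde v)-2\rho_P>0$.
4. If some list has $J$ entries, let $L_p$ be the one with the largest index. If $p<P$, empty $L_0,\dots,L_p$ and set $B_1=\dots=B_{p+1}=0$. If $p=P$, stop.

After a stop, a breakdown or step $T$, the rule shows only the inequality $1>0$.

Each inequality of items 1–3 is violated by $x_j$. For items 1 and 2 this is immediate. In item 3 we have $v\perp U_P$ and $\operatorname{dist}(y_j,U_P)\le\rho_P$, so $(y_j,\tilde v)\le\rho_P+3\cdot\rho_P/3$.

Between two emptyings of $L_{p-1}$, the potential $V(\Pi_{E_p}U_{p-1},B_p)$ starts from zero, and by Lemma 2a its increases total at most $J$. It is positive whenever (5) fails. Therefore at most $96J$ batches of level $p$ are called for in such an interval. In particular, the supply of batches suffices, and $\dim B_p\le96J\le k/2$.

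Suppose that $y_j$ passes level $p\ge1$. It has passed level $p-1$, so $y_j=u+u'$ with $u\in U_{p-1}$ and $|u'|\le\rho_{p-1}$. Hence $|\Pi_{B_p}u|\le2\rho_{p-1}$. Applying (5) to $w=\Pi_{E_p}u$, we obtain
$$|\Pi_{E_p}y_j|\le3\rho_{p-1}/\theta=\rho_p\sqrt{\eta k/d}.\tag{6}$$

*c) The probability of a breakdown, and the class of the system.* Given $E_p$, an unused batch of level $p$ is independent of the past. By Lemma 2b it contains no suitable vector with probability at most $\exp(-\theta T^3/4)\le\exp(-T^2/4)$. Since $T\ge18$, a breakdown of the first kind has probability at most $96T^2e^{-T^2/4}<0.01$.

Each trial vector depends on $h$ only through the components of $h$ along the earlier trial vectors, and it is orthogonal to those vectors. So $(h,e)$ is conditionally normal with mean zero and standard deviation $20\rho_P$. A trial thus fails with conditional probability at most $1/5$. A breakdown of the second kind requires at least $6J$ failures in $7J$ trials, and by Markov's inequality has probability less than $1/4$.

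Let $\Pi$ be the projector onto $(E_1+\dots+E_P)^\perp$. This is a uniformly distributed subspace of dimension $\nu=d-Pk\ge3d/4$. Put $Z=\Pi_H\Pi|_H$. The least eigenvalue of $Z$ is distributed as $\min_u|\Gamma_1u|^2/|\Gamma u|^2$, where $\Gamma$ is a standard Gaussian $d\times8J$ matrix and $\Gamma_1$ consists of its first $\nu$ rows.

We use the following fact [10, Theorem II.13]. For a standard Gaussian $\nu\times D$ matrix with $D\le\nu$, each of the inequalities
$$s_{\min}\ge\sqrt\nu-\sqrt D-t,\qquad s_{\max}\le\sqrt\nu+\sqrt D+t$$
for its extreme singular values fails with probability at most $e^{-t^2/2}$. By (3), $8J\le d/1800$. With $t=\sqrt d/6$ we get $s_{\min}(\Gamma_1)\ge0.6\sqrt d$ and $s_{\max}(\Gamma)\le1.2\sqrt d$, and hence $Z\ge I/4$, except with probability $2e^{-d/72}<0.01$. Also $\mathbb E|h|^2=1/50$, so $|h|\le1/2$ except with probability at most $0.08$.

Call the data *admissible* if $Z\ge I/4$ and $|h|\le1/2$. In that case $y_*=\Pi Z^{-1}h$ satisfies
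$$y_*\perp E_1,\dots,E_P,\qquad\Pi_Hy_*=h,\qquad|y_*|^2=(Z^{-1}h,h)\le1 .$$
At $y_*$, the left sides of the inequalities of items 1, 2 and 3 are at least $2$, $\rho_{p-1}$ and $5\rho_P-\rho_P/3-2\rho_P$ respectively. All of these are at least $\rho_0$.

Take $x_*=(y_*,1)$, $\varepsilon_*=\rho_0$ and $\alpha^2=10$. For admissible data and every $\omega$, the system is then of class
$$20\rho_0^{-2}\le20\cdot400^2J\,(72PF/\eta)^P\le J(C_0PF)^P,$$
where $C_0$ depends only on $\eta$.

*d) Phases.* The emptyings of $L_p$ divide the steps into intervals, which we call *$p$-phases*. A $p$-phase is *complete* if $L_p$ has $J$ entries at its last step. At the start of a $p$-phase, the lists $L_0,\dots,L_p$ are empty and $B_1,\dots,B_p$ are zero.

For $p\ge1$, a complete $p$-phase is a union of $(p-1)$-phases. By item 4, all of these except possibly the last are complete. Call a complete $p$-phase *short* if it consists of at most $F$ of them.

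A complete $0$-phase has at least $J$ steps. If there are no short phases, induction shows that every complete $p$-phase has at least $JF^p$ steps. The rule then cannot stop before step $T$.

*e) Short phases are improbable.* To a short $p$-phase we assign a *record*, consisting of:

- the number $p$, the first step $j_0$ of the phase, and the state $q_{j_0}$;
- the labels of all adjoined vectors of levels $p,\dots,P$ that are in use at some time during the phase;
- the vectors $\tilde v$ in use during the phase, with the steps at which they were introduced.

By b), the record names at most $96JF\le k/2$ vectors of level $p$. The subspaces $B_{p+1},\dots,B_P$ are not set to zero before the phase ends. So the record names at most $96JP\le96JF$ vectors of higher levels.

Since $\log T\le k/F$, there are at most $96T^2m=2^{O(k/F)}$ labels. The labels in a record can thus be chosen in $2^{O(Jk)}$ ways. There are at most $J+1$ vectors $\tilde v$, and by (3) each of them, with its step, can be chosen in $2^{O(k)}$ ways. Finally, $p$, $j_0$ and $q_{j_0}$ can be chosen in at most $T^22^{Jk}$ ways. Hence there are at most $2^{C_1Jk}$ possible records, where $C_1$ is absolute and does not depend on $\eta$.

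Fix any possible record. For every value of the random data and of $\omega$, define its *replay* as follows. Start the algorithm at step $j_0$ in state $q_{j_0}$, with $L_0,\dots,L_p$ empty and $B_1,\dots,B_p$ zero. Apply the rule of b) with three changes:

- do not keep the lists $L_{p+1},\dots,L_P$;
- instead of refreshing $B_p,\dots,B_P$, adjoin each named vector at the start of the step given in its label (vectors with earlier steps are present from the outset);
- read $\tilde v$ from the record.

The subspaces $B_1,\dots,B_{p-1}$ are refreshed as usual, and item 4 is applied as usual. When $L_p$ reaches $J$ entries, end the replay and let $U$ be their span. If this does not happen by step $T$, or if the replay cannot be continued, let $U$ be a fixed $J$-dimensional subspace.

The subspace $U$ is a function of $\omega$, of the data of the levels other than $p$, and of the named vectors of level $p$. Condition on all of these. The labels are fixed, so by rotational invariance $E_p$ is conditionally uniform among the $k$-dimensional subspaces containing the named vectors of level $p$. Lemma 1 gives
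$$\Pr\{\Delta(U,E_p)\le(\eta k/d)^J\}\le(4\eta)^{Jk/16}.\tag{7}$$

Now suppose that a short $p$-phase actually occurs. By induction on the step, the replay of its record shows the same inequalities and passes through the same states. So $U$ is the span of the actual list $L_p$ at the end of the phase.

Each entry of that list is at distance more than $\rho_p$ from the span of the preceding entries. The entries therefore span a parallelepiped of volume at least $\rho_p^J$. By (6), their projections onto $E_p$ span a volume of at most $\rho_p^J(\eta k/d)^{J/2}$. Thus the event in (7) occurs for this record.

Choose $\eta$ so that $(4\eta)^{1/16}=2^{-C_1-5}$. Summing (7) over all records, we find that a short phase occurs with probability at most $2^{-5Jk}\le1/32$.

*f) Conclusion.* With probability at least $1-0.01-0.25-0.01-0.08-1/32>1/2$, the data are admissible and there is neither a breakdown nor a short phase. The first $T$ steps are then corrections. By Fubini's theorem, we can fix admissible data for which this has probability at least $1/2$ over $\omega$. This fixes $x_*$ and makes $a_j$ a function of $x_1,\dots,x_j$. ∎

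**5°. The two-sided estimate.**

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $0<\delta<1$ and $n\ge n_0(\delta)$. Suppose that*
$$1\le\log N\le n^{\delta/8},\qquad\tfrac n2\log N+4n\le S\le n^{2-\delta},$$
*and put $P=\lceil2\log N/(\delta\log n)\rceil$. Then*
$$(CP)^{-2P}N\le r(n,N,S)\le2N.\tag{8}$$
*In particular, under these conditions and for fixed $\delta$:*

*a) if $N\le n^A$, then $cN\le r(n,N,S)\le2N$, where $c>0$ depends only on $A/\delta$;*

*b) if $N\to\infty$ and $\log N=n^{o(1)}$, then $r(n,N,S)=N^{1-o(1)}$.*

**Proof.** The upper estimate is Theorem 1 with $\kappa=1$. For the lower estimate, take $k$ as in Theorem 2 and put
$$J=\lceil n^{2-\delta}/k\rceil,\qquad F=\big\lfloor(N/J)^{1/P}/(C_0P)\big\rfloor .$$
Then $S\le Jk$, and $T=JF^P\le J(C_0PF)^P\le N$. For large $n$ we have
$$P\le n^{\delta/8},\qquad k\ge n^{1-\delta/8}/16,\qquad J\le32n^{1-7\delta/8},\qquad F\le N^{1/P}\le n^{\delta/2}.$$
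Hence $k\ge\max(200JF,\ F\log N,\ J\log J)$ and $J\le n$ for $n\ge n_0(\delta)$.

If $F\ge\max(P,18)$, all the conditions (3) hold, and Theorem 2 gives
$$r(n,N,S)\ge\tfrac12JF^P\ge\tfrac12N(2C_0P)^{-P}.$$

Otherwise $F+1\le18P$, so $J>N(18C_0P^2)^{-P}$. Here the classical example suffices. Show $\min(n,\lfloor N\rfloor)$ coordinate vectors with independent random signs, and then repeat the last one. Taking their sum as $x_*$, we see that the system is of class $N$. Each new vector causes a correction with probability at least $1/2$. Therefore
$$r(n,N,S)\ge\tfrac14\min(J,N)\ge\tfrac14N(18C_0P^2)^{-P}.$$
This proves (8).

In case a), $P\le\lceil2A/\delta\rceil$. In case b), either $P=1$, or $P\le4\log N/(\delta\log n)$ and $\log(CP)=o(\log n)$. Either way $2P\log(CP)=o(\log N)$. ∎

**Remark 3.** The exponent 2 in the restriction on memory cannot be raised. For $N=n^A$ with $A>1$, the cutting-plane methods mentioned in 1° make $o(N)$ corrections with $n^{2+o(1)}$ bits.

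**6°. Nonhomogeneous inequalities, convex sets and strips.** Assume (3), and put $\varepsilon=\rho_0$. Then $T\ge(C_0P)^{-P}\varepsilon^{-2}$.

An algorithm for the inequalities $(y,c_j)+\gamma_j>0$ in $\mathbb R^{n-1}$ is the special case $\xi_j=1$ of 4°. The proof of Theorem 2 gives a system with
$$|y_*|\le1,\qquad|c_j|\le1,\qquad|\gamma_j|\le3,\qquad(y_*,c_j)+\gamma_j\ge\varepsilon,$$
on which the algorithm makes $T$ corrections with probability at least $1/2$. For bounded $P$, this matches the order $\varepsilon^{-2}$ attained by the algorithm of Theorem 3 of [1]. Each of these $T$ inequalities separates $y_j$ from the fixed ball $|y-y_*|\le\varepsilon/2$. The same estimate therefore holds for the convex feasibility problem of [8], when the oracle may depend on earlier queries.

For strips, replace the inequalities of items 1, 2 and 3 by
$$|(y,y_j/|y_j|)|<3,\qquad|(y,b)|<\rho_{p-1},\qquad|(y,\tilde v)-\beta|<3\rho_P,$$
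where $\beta\ge5\rho_P$ is the multiple of $\rho_P$ nearest to $(h,v)$. Each is violated by $y_j$, and at $y_*$ its left side is at most one third of its right side.

Include $\beta$ in the record together with $\tilde v$. For admissible data it takes at most $1/\rho_P$ values, so the proof goes through with a larger absolute $C_1$. After scaling, we obtain inequalities $|(y,c_j)+\gamma_j|<\varepsilon$ with $|c_j|\le1$ and $|(y_*,c_j)+\gamma_j|\le\varepsilon/3$, which force $T$ corrections with probability at least $1/2$. Theorem 4 of [1] gives $r\le3\varepsilon^{-2}$ for such systems, so for bounded $P$ its order is also exact.

Our lower estimates use the dependence of $a_j$ on the earlier approximations. For a deterministic algorithm, the system constructed is simply a fixed sequence. We claim nothing for cyclic systems, for oracles that depend only on the current point, or for the minimization of convex functions. We do not know whether the factor $(CP)^{-2P}$ in (8) can be replaced by an absolute constant.

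## CITED LITERATURE

1. V. A. Yakubovich, Recurrent finitely convergent algorithms for solving systems of inequalities, *Dokl. Akad. Nauk SSSR*, 166, No. 6 (1966).
2. A. B. J. Novikoff, On convergence proofs on perceptrons, *Proc. Symp. Math. Theory of Automata*, Brooklyn (1962).
3. A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
4. B. Woodworth, N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, *COLT* (2019).
5. A. Marsden, V. Sharan, A. Sidford, G. Valiant, Efficient convex optimization requires superlinear memory, *COLT* (2022).
6. M. Blanchard, J. Zhang, P. Jaillet, Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal, *COLT* (2023).
7. X. Chen, B. Peng, Memory-query tradeoffs for randomized convex optimization, *FOCS* (2023).
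8. M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, *FOCS* (2024).
9. J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.*, 41, No. 6 (2012).
10. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001.
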